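# Gap-Free Finite Sample Analysis of CVA Subspace Identification for Stationary Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing finite sample bounds for weighted subspace identification methods (SIMs) need the true order, and they need the smallest retained singular value to dominate the estimation error. We show that canonical variate analysis (CVA) followed by state regression needs neither, when accuracy is measured by excess log-loss. The data may come from any nondegenerate stationary Gaussian process with finite mixing time and finite past–future information. After an explicit burn-in, the excess log-loss is bounded, with high probability and for all orders at once, by three terms: $1+\eta$ times the information in the discarded canonical correlations, the truncation bias of a long autoregression, and a statistical term. Up to logarithms, the last term is (number of parameters) × (horizons + mixing time)$/(\eta N)$. It contains no singular value or condition number. Classical CVA requires a white or absent input. A joint input–output variant allows colored inputs and feedback, at the order of the joint process. The main tool is an inequality showing that state regression loses no more than the predictive information missing from the state. We also show that, without inputs and for fixed horizons of at least two, every other standard combination of weighting and realization fails to be uniformly consistent on a family of first-order systems where our bound holds uniformly.

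## I. Introduction

A subspace method regresses the future of a signal on its past, compresses the result by a weighted singular value decomposition (SVD), and turns the factors into a state-space model. CVA [2], [3], N4SID [4] and MOESP [5] differ in the weights and in the last step. That step is either a regression on estimated states or a shift-invariance fit of the observability matrix.

He, Ziemann, Rojas, Qin and Hjalmarsson [1] gave a finite sample analysis covering these choices. Their theorems assume a minimal system of known order $n_x$ and the robustness condition

$$\|W_1(\hat{\mathcal H}-\mathcal H)W_2\|\le \tfrac14\,\sigma_{n_x}(W_1\mathcal H W_2),\tag{1}$$

where $\mathcal H$ is the regression matrix and $W_1,W_2$ are the weights. Their bounds deteriorate as $\sigma_{n_x}(\mathcal H)\to0$ and as the weights become ill-conditioned. They leave open which weighting and which realization should be preferred.

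In applications the singular values often decay gradually into the noise, and there may be no true order. This paper analyzes CVA in that regime, and shows that the two open choices are decisive for uniform guarantees.

### A. Related Work

For a fixed system of the correct order, the CVA weighting is asymptotically optimal among weightings when the input is white or absent [6]. Without inputs, CVA is asymptotically equivalent to pseudo maximum likelihood [7]. The finite sample realization bounds in [1], [8], [9] rely on a condition like (1). Sarkar, Rakhlin and Dahleh [10] learn low-order approximations from an unweighted Hankel matrix when the order is unknown. Lee and Lamperski [11] bound the prediction error of a long autoregression followed by balanced reduction. Their bound contains a reduction tolerance and a term of order $N^{-1/2}$, with constants that depend on an $\mathcal H_\infty$ norm and on the noise conditioning. Range-space and null-space realizations are compared in [12].

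With exact covariances, infinite horizons and no input, reduced-order CVA is the stochastic balanced truncation of Desai and Pal [13]; see [14]. That method is motivated by mutual information, but its standard error bound is a relative $\mathcal H_\infty$ bound [15]. With inputs, SIMs are related to frequency-weighted balancing [16]. Information bounds are also used in Markov chain aggregation [17]. Chung and Tiomkin [18] point out that an optimal summary of the past need not be the state of any system, so realization may discard further information. Theorem 1 below controls this loss for state regression.

Our proof of Theorem 1 starts from the variational bound on a likelihood. The trial law of the hidden states is conditioned on future observations, a form familiar from structured variational inference [19]. The particular trial law, which makes the bound exactly computable, and the resulting inequality are new to our knowledge.

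### B. Contributions

All results concern stationary Gaussian data satisfying Assumption 1.

(1) For any linear summary of the past, the model obtained by exact state regression has excess log-loss at most the past–future information that the summary omits (Theorem 1). The constant one is optimal.

(2) We give a finite sample bound for CVA at every order, with no minimality, true order or gap (Theorems 2 and 3). For white or absent inputs, CVA is within a factor of about $f$, the future horizon, of the best predictor of the same order, up to the bias and statistical terms. This factor is sharp up to a constant.

(3) Without inputs, the choices studied in [1] reduce to six procedures. For fixed horizons $p,f\ge2$, the five other than CVA with state regression are not uniformly consistent on a family of first-order systems, even when the order is known (Theorem 4).

### C. Structure

Section II states the problem and Section III recalls the algorithms. Section IV treats the sample covariance and the canonical correlations. Section V treats the realization step and contains the main results. Section VI discusses them and Section VII concludes. Proofs are in the Appendices.

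### D. Notations

We write $\mathcal I(\cdot\,;\cdot\mid\cdot)$ for conditional mutual information and $\mathrm{KL}$ for relative entropy, both in nats. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Canonical correlations are listed in decreasing order and padded with zeros, and

$$\iota(\sigma):=-\tfrac12\log(1-\sigma^2).$$

The symbols $c,c_0$ denote universal constants, and $c$ may change between occurrences.

## II. Problem Formulation

### A. Models and Assumptions

We observe $z_t=(u_t,y_t)\in\mathbb R^d$, where $d=n_u+n_y$ and $n_u=0$ is allowed. Put $z_t^-=(z_s)_{s<t}$ and $z_t^+=(z_s)_{s\ge t}$. For $j\ge0$, let $\rho_j$ be the maximal correlation between $z_t^-$ and $z_{t+j}^+$. Let

$$b_j:=\mathcal I(z_t;z_t^-\mid z_{t-j:t-1})=\tfrac12\log\frac{\det\mathrm{Cov}(z_t\mid z_{t-j:t-1})}{\det\mathrm{Cov}(z_t\mid z_t^-)}$$

be the excess log-loss of the best autoregression of order $j$.

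**Assumption 1.** The process $z$ is zero-mean, stationary and Gaussian, and $\mathrm{Cov}(z_t\mid z_t^-)\succ0$. The mixing time $\sum_j\rho_j$ and the past–future information $\mathcal I(z_t^-;z_t^+)=\sum_jb_j$ are finite.

**Assumption 2 (white input).** For every $t$, $u_t$ is independent of $z_t^-$.

Assumption 1 is in force throughout. Assumption 2 is used only where stated.

A *model of order $n$* is a system $M$ of the form

$$s_{t+1}=As_t+Bu_t+w_t,\qquad y_t=Cs_t+Du_t+v_t.\tag{2}$$

Here $(w_t,v_t)$ is i.i.d. $\mathcal N(0,\Omega)$ with $\mathrm{Cov}(v_t)\succ0$, and $s_1$ is an independent, centered, nondegenerate Gaussian vector. The matrix $\Omega$ may be singular. Let $q_M(y_{1:T}\Vert u_{1:T})$ be the likelihood of the outputs under (2) for given inputs.

### B. Problem Formulation

Without minimality the system matrices are not identifiable, so we assess a model by its predictions. Put $\Lambda=\mathrm{Cov}(y_t\mid z_t^-,u_t)$ and $h=\frac12\log\det(2\pi e\Lambda)$. The *risk* of $M$ is its excess log-loss,

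$$R(M):=\limsup_{T\to\infty}\ -\frac1T\,\mathbb E\log q_M(y_{1:T}\Vert u_{1:T})-h.\tag{3}$$

For an estimated model, the expectation is over an independent trajectory. Without inputs, $R$ is the Kullback–Leibler rate from the process to the model.

*Remark 1.* Let $\tilde y_t$ be the difference between the Kalman prediction of $M$ and the optimal prediction. The expected log-loss at time $t$ is at least $\frac12\log\det\big(2\pi e(\Lambda+\mathbb E\tilde y_t\tilde y_t^\top)\big)$. Hence

$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\tfrac12\log\big(1+\mathbb E\|\Lambda^{-1/2}\tilde y_t\|^2\big)\le R(M).$$

Our benchmark is the population optimum of the prediction error method (PEM),

$$R_n^\star:=\inf\ \tfrac12\log\frac{\det\mathrm{Cov}(y_t-\hat y_t)}{\det\Lambda}.$$

The infimum is over all stable predictors $\zeta_{t+1}=A'\zeta_t+B'z_t$, $\hat y_t=C'\zeta_t+D'u_t$ with $\zeta_t\in\mathbb R^n$.

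**Problem 1.** Bound the risk of a subspace model of arbitrary order, estimated from one finite trajectory, without condition (1) and without constants that depend on conditioning. Determine which weightings and realizations admit such a bound.

## III. A Recap of Subspace Identification Methods

Fix horizons $p,f\ge1$. Let $P_t=z_{t-p:t-1}$ and $\phi_t=z_{t-p:t+f-1}$, and define

$$\Sigma=\mathbb E\phi_t\phi_t^\top\succ0,\qquad\hat\Sigma=\frac1N\sum_{t=1}^N\phi_t\phi_t^\top.$$

The future part of $\phi_t$ is split into a target $F_t$ and a block $U_t$ that is projected out. We treat two variants together.

- **Classical CVA:** $F_t=y_{t:t+f-1}$ and $U_t=u_{t:t+f-1}$.
- **Joint CVA:** $F_t=z_{t:t+f-1}$ and $U_t$ is empty.

Let $\mathbf P,\mathbf F,\mathbf U$ be the corresponding data matrices with $N$ columns. Let $\Pi$ project onto the orthogonal complement of the row space of $\mathbf U$.

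### A. Step 1: Linear Regression

The regression matrix is estimated by $\hat{\mathcal H}=\mathbf F\Pi\mathbf P^\top(\mathbf P\Pi\mathbf P^\top)^{-1}$.

### B. Step 2: Weighted SVD

For $1\le n\le\min(\dim F_t,\dim P_t)$, let $\hat U_1\hat S_1\hat V_1^\top$ be a rank-$n$ truncated SVD of $W_1\hat{\mathcal H}W_2$. Set

$$\hat L=\hat V_1^\top W_2^{-1},\qquad\hat\Gamma=W_1^{-1}\hat U_1\hat S_1.$$

The CVA weighting is

$$W_1=(\mathbf F\Pi\mathbf F^\top/N)^{-1/2},\qquad W_2=(\mathbf P\Pi\mathbf P^\top/N)^{1/2}.\tag{4}$$

With (4), the singular values $\hat\sigma_i$ are the sample canonical correlations of $P_t$ and $F_t$ given $U_t$. We write $\sigma_i$ for their population values.

Without inputs, the five weightings in [1, Table I] reduce to three:

- the CVA/IVM weighting (4);
- the N4SID/MOESP weighting, with $W_1=I$ and $W_2$ as in (4);
- the OKID weighting, with $W_1=I$ and $W_2=I$.

### C. Step 3: Realization of System Matrices

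*State regression*, called the CVA type in [1], sets $x_t=\hat LP_t$. It regresses $(x_{t+1},y_t)$ on $(x_t,u_t)$ over $t=1,\dots,N$. The coefficients give $(A,B,C,D)$, and the full residual covariance, normalized by $N$, gives $\Omega$. We take $s_1\sim\mathcal N(0,I)$. The model obtained in this way from the weighting (4) is denoted by $\hat M_n$.

*Shift invariance*, called the MOESP type in [1], reads $C$ from the first block row of $\hat\Gamma$. It sets $A=(\hat\Gamma^-)^\dagger\hat\Gamma^+$, where $\hat\Gamma^-$ and $\hat\Gamma^+$ omit the last and the first block row, respectively.

### D. Roadmap Ahead

We do not compare $\hat L$ with a population matrix, because without a gap it need not be close to any fixed one. The analysis has three steps instead.

1. We show that $\hat\Sigma$ approximates $\Sigma$ in relative terms.
2. We show that information quantities are stable under relative perturbations.
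3. We bound the risk by the information missing from the state that was actually selected.

## IV. Finite Sample Analysis of Canonical Correlations

### A. Persistence of Excitation

The only event that we need is

$$(1-\varepsilon)\Sigma\preccurlyeq\hat\Sigma\preccurlyeq(1+\varepsilon)\Sigma.\tag{5}$$

For a failure probability $0<\delta<1$, put

$$\tau=p+f+\sum_{j\ge0}\rho_j,\qquad\ell=\log\frac{7N}{\delta},\qquad\varepsilon_N=c_0\sqrt{\frac{\tau\ell(d+\ell)}N}.$$

**Lemma 1.** There is a universal $c_0\ge1$ such that, if $\varepsilon_N\le\frac14$, then (5) holds with $\varepsilon=\varepsilon_N$ with probability at least $1-\delta$.

*Proof.* See Appendix I.

### B. Robustness of Canonical Correlations

**Lemma 2.** Suppose (5) holds with $\varepsilon\le\frac14$. Let $(\alpha,\beta,\gamma)=Q\phi_t$, where $Q$ is any matrix of full row rank. Let $\kappa_i$ and $\hat\kappa_i$ be the canonical correlations of $\alpha$ and $\beta$ given $\gamma$, computed from $\Sigma$ and $\hat\Sigma$, respectively. Then, for all $i$,

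$$|\operatorname{artanh}\kappa_i-\operatorname{artanh}\hat\kappa_i|\le\operatorname{artanh}\varepsilon,\qquad\big|\sqrt{\iota(\kappa_i)}-\sqrt{\iota(\hat\kappa_i)}\big|\le\varepsilon.$$

*Proof.* See Appendix II.

The lemma is deterministic, so $Q$ may depend on the data. It also covers correlations arbitrarily close to one.

## V. Robustness of the Realization Step

### A. An Information Inequality for State Regression

A summary $x_t$ of the past is usually not recursive: $x_{t+1}$ is not determined by $(x_t,z_t)$. State regression treats the discrepancy as white noise, although it is not white. The next theorem shows that this error does not accumulate.

**Theorem 1.** Let $x_t\in\mathbb R^n$ be a time-invariant linear function of $z_t^-$ with nonsingular covariance. Let $M$ be a model of order $n$, and let $q(\cdot\mid s,u)$ be its law of $(s_{t+1},y_t)$ given $(s_t,u_t)=(s,u)$. Put

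$$\Delta(x,M)=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(x_{t+1},y_t\mid x_t,u_t)\,\big\|\,q(\cdot\mid x_t,u_t)\big),$$

$$J(x)=\mathcal I(y_t;z_t^-\mid x_t,u_t)+\mathcal I(x_{t+1};z_{t+1}^+\mid x_t,z_t).$$

Then

$$R(M)\le J(x)+\Delta(x,M)\le\mathcal I(z_t^-;z_t^+\mid x_t)+\Delta(x,M).\tag{6}$$

State regression with exact covariances has $\Delta(x,M)=0$.

*Proof.* See Appendix III.

*Remark 2.* Take no inputs, infinite horizons and the first $n$ canonical variates. Then (6) shows that stochastic balanced truncation has Kullback–Leibler rate at most $-\frac12\sum_{i>n}\log(1-\sigma_i^2)$. The discarded mutual information, which motivates that method, is therefore also a bound on its error.

### B. Bounds on Truncation Bias and Regression Error

Define

$$r=n+n_y,\qquad\mathcal B_{p,f}=b_p+\sum_{j\ge f}b_j.$$

**Lemma 3.** If $x_t=LP_t\in\mathbb R^n$, there is a linear function $\xi_t$ of $P_t$, of dimension at most $r$, such that

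$$J(x)\le\mathcal I(\xi_t;z_{t:t+f-1}\mid x_t)+\mathcal B_{p,f}.$$

**Lemma 4.** Suppose (5) holds with $\varepsilon\le\frac14$. For every $L$ of full row rank $n$, the model $M$ obtained by sample state regression on $x_t=LP_t$ satisfies $\Delta(x,M)\le2r\varepsilon^2$.

*Proofs.* See Appendix III.

### C. Overall Bound

Only the first $r$ discarded canonical correlations matter. Put

$$\mathcal D_n=\sum_{i=n+1}^{n+r}\iota(\sigma_i),\qquad\hat{\mathcal D}_n=\sum_{i=n+1}^{n+r}\iota(\hat\sigma_i).$$

**Theorem 2.** Consider joint CVA, or classical CVA under Assumption 2. If (5) holds with $\varepsilon\le\frac14$, then for every order $n$,

$$R(\hat M_n)\le\Big(\sqrt{\hat{\mathcal D}_n}+\varepsilon\sqrt r\Big)^2+2r\varepsilon^2+\mathcal B_{p,f}\le\Big(\sqrt{\mathcal D_n}+2\varepsilon\sqrt r\Big)^2+2r\varepsilon^2+\mathcal B_{p,f}.\tag{7}$$

Together with Lemma 1, this gives the main result.

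**Theorem 3.** Under Assumption 1, consider joint CVA, or classical CVA under Assumption 2. Fix $0<\delta<1$ and suppose $N\ge16c_0^2\,\tau\ell(d+\ell)$. With probability at least $1-\delta$, simultaneously for all orders $n$ and all $0<\eta\le1$,

$$R(\hat M_n)\le(1+\eta)\min\{\mathcal D_n,\hat{\mathcal D}_n\}+\mathcal B_{p,f}+\frac{10c_0^2}{\eta}\,\frac{(n+n_y)\,\tau\ell(d+\ell)}{N}.\tag{8}$$

*Proofs.* See Appendix IV.

We first apply this to the stationary version of the system studied in [1].

**Corollary 1.** Let $z$ be the stationary process generated by

$$x^\circ_{t+1}=A_\circ x_t^\circ+B_\circ u_t+K_\circ e_t,\qquad y_t=C_\circ x_t^\circ+e_t,$$

with $x_t^\circ\in\mathbb R^{n_x}$. Assume that $u$ and $e$ are independent nondegenerate Gaussian white noises, and that $A_\circ$ and $A_K=A_\circ-K_\circ C_\circ$ are stable. Minimality is not assumed. Put $\Sigma_x=\mathrm{Cov}(x_t^\circ)$, and choose $\mu\ge1$ and $0<\lambda<1$ such that $\|\Lambda^{-1/2}C_\circ A_K^j\Sigma_x^{1/2}\|_F\le\mu\lambda^j$ for all $j\ge0$.

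Then Assumptions 1 and 2 hold, with $\rho_j\le\|(\Sigma_x^\dagger)^{1/2}A_\circ^j\Sigma_x^{1/2}\|$. Suppose that $N$ satisfies the burn-in condition of Theorem 3 and that

$$p=f\ge\frac{\log\big(N\mu^2/(1-\lambda^2)\big)}{2\log(1/\lambda)}.$$

With probability at least $1-\delta$, classical CVA satisfies, for every admissible $n\ge n_x$,

$$R(\hat M_n)\le c\,\frac{(n+n_y)\,\tau\ell(d+\ell)}N.$$

The next corollary covers under-modelling.

**Corollary 2.** For classical CVA under Assumption 2, $\mathcal D_n\le fR_n^\star$. Hence (8) holds with its first term replaced by $(1+\eta)fR_n^\star$.

*Proofs.* See Appendix IV.

**Proposition 1 (sharpness).** Let $n_u=0$ and run CVA with exact covariances.

(a) For any $1>\sigma_1>\dots>\sigma_{n_y}>0$, some process with these canonical correlations has $\mathcal B_{p,f}=0$ and $R(\hat M_n)=\mathcal D_n$ for all $n\le n_y$.

(b) For every $p=f$ and $\theta<\frac14$, some process has $\mathcal B_{p,f}=0$ and $R(\hat M_1)>\theta fR_1^\star$.

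*Proof.* See Appendix V.

### D. Other Weightings and Realizations

Let $g$ be a unit-variance Gaussian AR(1) process with coefficient $\frac12$. Let $e$ be independent standard Gaussian white noise. Consider the first-order system without inputs

$$\mathcal S_N:\qquad y_t=(g_t/N,\ e_t).$$

For every $N$ it has $\mathcal D_1=\mathcal B_{p,f}=0$ and $\tau=p+f+1$. After burn-in, Theorem 3 therefore gives $R(\hat M_1)\le c(p+f)\ell^2/N$ with probability at least $1-\delta$.

**Theorem 4.** Fix $p,f\ge2$. Combine any of the three weightings with either realization, except the CVA weighting with state regression. Apply this procedure with the correct order $n=1$ to $N$ data columns from $\mathcal S_N$. However the parameters other than $A$ are chosen, the resulting model $M$ satisfies

$$\liminf_{N\to\infty}\ \mathbb P\big(R(M)\ge\tfrac1{100}\big)>0.$$

*Proof.* See Appendix V.

All six procedures commute with orthogonal changes of output coordinates. A rotation by $45^\circ$ therefore gives the same conclusion with two outputs of equal variance.

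## VI. Discussions

### A. Extensions to Other Settings

Joint CVA needs only Assumption 1, so (8) covers colored inputs and feedback. Its state must also describe the input, and $\mathcal D_n$ vanishes once $n$ reaches the order of the joint process.

Theorem 2 involves only second moments. It therefore holds for any zero-mean stationary process with the same covariances, with $R$ read as the excess Gaussian log-loss over the best linear predictor. Only Lemma 1 would need to be replaced.

### B. What the Analysis Brings

*1) Statistical rates.* An innovations model of order $n$ has $n(2n_y+n_u)+n_yn_u+n_y(n_y+1)/2$ parameters. This is within a factor two of $(n+n_y)d$. The last term of (8) is thus the parametric rate, up to $\tau$ and logarithms. For given horizons, the burn-in does not involve the model order.

*2) Choice of order.* The bound holds for all $n$ on one event, so $n$ may be chosen from the data by any rule. The term $\hat{\mathcal D}_n$ is read directly from the SVD. Superfluous states increase the bound only linearly.

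*3) Choice of horizons.* The bias $\mathcal B_{p,f}$ decreases with the horizons, while $\tau$ increases. Under under-modelling, a long future horizon has a second cost. It can favor a weak, slow mode over one that matters more for one-step prediction, as in Proposition 1(b).

*4) Weighting and realization.* The CVA weighting minimizes the information discarded within the data window. State regression converts that information into a risk bound. Theorem 4 shows that neither can be replaced by its standard alternatives. This is a worst-case statement, and it does not rank the methods on a fixed, well-conditioned system.

### C. Limitations

We assume stationarity, which excludes marginally stable systems and the zero initial state used in [1]. Step 1 is the classical regression, not the PARSIM bank of regressions; the two coincide without inputs. The model keeps the full residual covariance, so its Kalman gain comes from the Riccati recursion. We have not shown that the factor $\tau$ in (8) is necessary.

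## VII. Conclusion

For stationary Gaussian data satisfying Assumption 1, CVA with state regression has a finite sample guarantee in log-loss at every order, with no robustness condition. The classical algorithm needs white or absent inputs, and the joint variant does not. No other standard pairing of weighting and realization that is distinct from it in the input-free case has such a guarantee. A comparable bound for colored inputs at the order of the plant alone remains open.

## Appendix I. Persistence of Excitation

### Proof of Lemma 1

The condition $\varepsilon_N\le\frac14$ implies $N\ge\tau\ell(d+\ell)\ge\dim\phi_t$. Let $V$ have columns $V_t=\Sigma^{-1/2}\phi_t$, and put $K_j=\mathbb EV_{t+j}V_t^\top$.

We have $\|K_j\|\le1$ for all $j$, and $\|K_{\pm(p+f+j)}\|\le\rho_j$ for $j\ge0$. The spectral density $\Psi(\omega)=\sum_jK_je^{-i\omega j}\succcurlyeq0$ has rank at most $d$, because $V_t$ is a filtered version of $z_t$. Thus

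$$\|\Psi(\omega)\|\le2\tau,\qquad\operatorname{tr}\Psi(\omega)\le2d\tau,\qquad\frac1{2\pi}\int_{-\pi}^\pi\Psi(\omega)\,d\omega=I.\tag{9}$$

Write $\|Z\|_{(\ell)}=(\mathbb E\|Z\|^\ell)^{1/\ell}$, and let $a=\|VV^\top-NI\|_{(\ell)}<\infty$.

*Step 1 (decoupling).* Let $V'$ be an independent copy of $V$. Then $X=(V+V')/\sqrt2$ and $Y=(V-V')/\sqrt2$ are independent copies of $V$, and $VV^\top-V'V'^\top=XY^\top+YX^\top$. Jensen's inequality gives $a\le2\|XY^\top\|_{(\ell)}$.

*Step 2 (conditional variances).* Given $X$, the matrix $Z=XY^\top$ is centered Gaussian. The matrix $\mathbb EY^\top Y$ is Toeplitz with symbol $\operatorname{tr}\Psi$, so

$$\|\mathbb E[ZZ^\top\mid X]\|\le2d\tau\|XX^\top\|.$$

Put $\tilde X(\omega)=\sum_{s=1}^NX_se^{i\omega s}$ and $m=\sup_\omega\|\tilde X(\omega)\|$. By (9),

$$\mathbb E[Z^\top Z\mid X]=\sum_{s,t}(X_s^\top X_t)K_{s-t}=\frac1{2\pi}\int\|\tilde X(\omega)\|^2\Psi(\omega)\,d\omega\preccurlyeq m^2I.$$

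*Step 3 (the supremum).* For fixed $\omega$,

$$\mathbb E\tilde X(\omega)\tilde X(\omega)^*=\frac1{2\pi}\int\Big|\sum_se^{i(\omega+\omega')s}\Big|^2\Psi(\omega')\,d\omega'.$$

This matrix has norm at most $2N\tau$ and trace at most $2Nd\tau$. Gaussian concentration, applied to the real and imaginary parts, gives $\|\tilde X(\omega)\|_{(\ell)}\le c\sqrt{N\tau(d+\ell)}$.

Bernstein's inequality for trigonometric polynomials gives $\|\tilde X'(\omega)\|\le Nm$. So $m$ is at most twice the maximum over $7N$ equally spaced frequencies. Since $(7N)^{1/\ell}\le e$, we obtain $\|m\|_{(\ell)}\le c\sqrt{N\tau(d+\ell)}$.

*Step 4 (conclusion).* Apply Lemma 7 conditionally on $X$, and use $\|XX^\top\|_{(\ell)}\le N+a$. This gives

$$a\le c\sqrt\ell\Big(\sqrt{d\tau(N+a)}+\sqrt{N\tau(d+\ell)}\Big).$$

Hence $a\le c\sqrt{N\tau\ell(d+\ell)}+c\,d\tau\ell\le c\sqrt{N\tau\ell(d+\ell)}$. By Markov's inequality, $\|VV^\top-NI\|\le ea$ except with probability $e^{-\ell}\le\delta$. This is (5) for a large enough $c_0$. ∎

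## Appendix II. Canonical Correlations

### Proof of Lemma 2

Let $S$ and $\hat S$ be the covariances of $(\alpha,\beta)$ given $\gamma$ under $\Sigma$ and $\hat\Sigma$. A conditional variance is a minimum of unconditional variances, so (5) implies $(1-\varepsilon)S\preccurlyeq\hat S\preccurlyeq(1+\varepsilon)S$.

Let $E=\operatorname{diag}(I,-I)$, partitioned like $(\alpha,\beta)$. In canonical coordinates, one sees that the largest $\min(\dim\alpha,\dim\beta)$ generalized eigenvalues of the pair $(S,ESE)$ are

$$\frac{1+\kappa_i}{1-\kappa_i}=e^{2\operatorname{artanh}\kappa_i}.$$

Replacing $S$ by $\hat S$ changes each Rayleigh quotient $v^\top Sv/(Ev)^\top S(Ev)$ by a factor between $\frac{1-\varepsilon}{1+\varepsilon}$ and $\frac{1+\varepsilon}{1-\varepsilon}$. The Courant–Fischer theorem gives the first claim.

Next, $\iota(\tanh\theta)=\log\cosh\theta\ge\frac12\tanh^2\theta$. For $\theta>0$ this yields

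$$\frac{d}{d\theta}\sqrt{\log\cosh\theta}=\frac{\tanh\theta}{2\sqrt{\log\cosh\theta}}\le\frac1{\sqrt2}.$$

The second claim follows because $\operatorname{artanh}\varepsilon\le\sqrt2\,\varepsilon$ for $\varepsilon\le\frac14$. ∎

## Appendix III. State Regression

### A. Proof of Theorem 1

We may assume $\Delta(x,M)<\infty$. Factor the model kernel as $q(y\mid s,u)\,dy\;q(ds'\mid s,u,y)$, and let $\pi$ be the law of $s_1$.

Fix the data $z_1^+$. Let $\mu_z$ be the law of the Markov chain $s_1,\dots,s_{T+1}$ with initial law $\pi$ and transitions $q(\cdot\mid s_t,z_t)$. Then

$$q_M(y_{1:T}\Vert u_{1:T})=\int\prod_{t=1}^Tq(y_t\mid s_t,u_t)\,d\mu_z.\tag{10}$$

*Step 1 (a trial law).* Let $k(\cdot\mid x_t,z_t^+)$ be the true conditional law of $x_{t+1}$ given $(x_t,z_t^+)$. Let $\nu_z$ be the law of the chain

$$s_1\sim\mathrm{Law}(x_1\mid z_1^+),\qquad s_{t+1}\sim k(\cdot\mid s_t,z_t^+).$$

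We claim that, when $z$ is drawn from its true law and then $s$ from $\nu_z$,

$$(s_t,s_{t+1},z_t^+)\ \overset{d}{=}\ (x_t,x_{t+1},z_t^+)\qquad\text{for }1\le t\le T.\tag{11}$$

By construction $(s_1,z_1^+)\overset d=(x_1,z_1^+)$. If $(s_t,z_t^+)\overset d=(x_t,z_t^+)$, applying the kernel $k$ to both sides gives (11) at time $t$. Dropping the first state and $z_t$ then gives $(s_{t+1},z_{t+1}^+)\overset d=(x_{t+1},z_{t+1}^+)$. The claim follows by induction.

*Step 2 (the variational bound).* Apply Lemma 6 to (10), and use the chain rule for $\mathrm{KL}(\nu_z\|\mu_z)$:

$$\begin{aligned}-\log q_M(y_{1:T}\Vert u_{1:T})\le{}&\mathrm{KL}\big(\mathrm{Law}(x_1\mid z_1^+)\,\|\,\pi\big)\\&+\sum_{t=1}^T\mathbb E_{\nu_z}\Big[-\log q(y_t\mid s_t,u_t)+\mathrm{KL}\big(k(\cdot\mid s_t,z_t^+)\,\|\,q(\cdot\mid s_t,z_t)\big)\Big].\end{aligned}$$

Take expectations over $z$. The first term becomes $\mathcal I(x_1;z_1^+)+\mathrm{KL}(\mathrm{Law}(x_1)\|\pi)$. This is finite by Assumption 1 and does not depend on $T$.

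By (11), we may replace $s_t$ by $x_t$ in each summand. Its two parts are

$$-\mathbb E\log q(y_t\mid x_t,u_t)=h+\mathcal I(y_t;z_t^-\mid x_t,u_t)+\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(y_t\mid x_t,u_t)\,\|\,q(y\mid x_t,u_t)\,dy\big)$$

and

$$\begin{aligned}\mathbb E\,\mathrm{KL}\big(k(\cdot\mid x_t,z_t^+)\,\|\,q(\cdot\mid x_t,z_t)\big)={}&\mathcal I(x_{t+1};z_{t+1}^+\mid x_t,z_t)\\&+\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(x_{t+1}\mid x_t,z_t)\,\|\,q(\cdot\mid x_t,z_t)\big).\end{aligned}$$

The two relative entropies on the right add up to $\Delta(x,M)$. So each summand equals $h+J(x)+\Delta(x,M)$. Dividing by $T$ and letting $T\to\infty$ proves the first inequality in (6).

*Step 3 (the second inequality).* The vector $x_{t+1}$ is a function of $(z_t^-,z_t)$. Therefore

$$J(x)\le\mathcal I(z_t^-;z_t\mid x_t)+\mathcal I(z_t^-;z_{t+1}^+\mid x_t,z_t)=\mathcal I(z_t^-;z_t^+\mid x_t).\qquad∎$$

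### B. Proof of Lemma 3

There are matrices $L_1,\dots,L_4$ with

$$x_{t+1}=L_1P_t+L_2z_t,\qquad\mathbb E[y_t\mid P_t,u_t]=L_3P_t+L_4u_t.$$

Let $\xi_t=(L_1P_t,L_3P_t)\in\mathbb R^r$. The regression residual of $y_t$ is independent of $(P_t,u_t)$, so $y_t$ is independent of $P_t$ given $(\xi_t,x_t,u_t)$. Hence

$$\mathcal I(y_t;z_t^-\mid x_t,u_t)=\mathcal I(y_t;\xi_t\mid x_t,u_t)+\mathcal I(y_t;z_t^-\mid P_t,u_t)\le\mathcal I(\xi_t;z_t\mid x_t)+b_p.$$

Since $x_{t+1}$ is a function of $(\xi_t,z_t)$, the second term of $J(x)$ is at most $\mathcal I(\xi_t;z_{t+1}^+\mid x_t,z_t)$. Adding the two bounds gives

$$J(x)-b_p\le\mathcal I(\xi_t;z_t^+\mid x_t)=\mathcal I(\xi_t;z_{t:t+f-1}\mid x_t)+\mathcal I(\xi_t;z_{t+f}^+\mid x_t,z_{t:t+f-1}).$$

Both $\xi_t$ and $x_t$ are functions of $z_t^-$. The last term is therefore at most $\mathcal I(z_t^-;z_{t+f}^+\mid z_{t:t+f-1})$, which equals $\sum_{j\ge f}b_j$ by the chain rule. ∎

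### C. Proof of Lemma 4

Let $\chi$ be $(x_t,u_t)$, whitened under $\Sigma$. The population regression can be written

$$(x_{t+1},y_t)=G\chi+H\nu.$$

Here $H$ has full column rank $r'\le r$, and $(\chi,\nu)$ is a linear function of $\phi_t$ with identity covariance. Since $\Sigma\succ0$, this is an identity between linear functions of $\phi_t$. It therefore also holds on the data.

Let $S$ be the sample covariance of $(\chi,\nu)$, with blocks $S_{ij}$. By (5), $\|S-I\|\le\varepsilon$. Put

$$\Theta=S_{21}S_{11}^{-1},\qquad\bar S=S_{22}-S_{21}S_{11}^{-1}S_{12}.$$

Then $\|\Theta\|\le\varepsilon/(1-\varepsilon)$, and the eigenvalues $\lambda_i$ of $\bar S$ lie in $[1-\varepsilon,1+\varepsilon]$.

The sample regression has coefficient $G+H\Theta$ and residual covariance $H\bar SH^\top$. As $H$ is injective,

$$\Delta=\mathbb E\,\mathrm{KL}\big(\mathcal N(0,I)\,\|\,\mathcal N(\Theta\chi,\bar S)\big)=\tfrac12\sum_{i=1}^{r'}\big(\lambda_i^{-1}-1+\log\lambda_i\big)+\tfrac12\|\bar S^{-1/2}\Theta\|_F^2.$$

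Using $\log\lambda\le\lambda-1$ and $\varepsilon\le\frac14$, we obtain

$$\Delta\le\frac{r\varepsilon^2}{2(1-\varepsilon)}+\frac{r\varepsilon^2}{2(1-\varepsilon)^3}\le2r\varepsilon^2.\qquad∎$$

## Appendix IV. Overall Bound

### A. Proofs of Theorems 2 and 3

Fix a data record satisfying (5). Then $\hat L$ and $\hat M_n$ are fixed, and we put $x_t=\hat LP_t$ on an independent trajectory. Take $\xi_t$ from Lemma 3. Delete redundant components of $\xi_t$ so that $(\xi_t,x_t)$ has nonsingular covariance; this does not change any information conditional on $x_t$.

In both variants,

$$\mathcal I(\xi_t;z_{t:t+f-1}\mid x_t)=\mathcal I(\xi_t;F_t\mid x_t,U_t).$$

For joint CVA this holds by definition. For classical CVA it holds because $U_t$ is independent of $z_t^-$. Theorem 1 and Lemmas 3 and 4 now give

$$R(\hat M_n)\le\mathcal I(\xi_t;F_t\mid x_t,U_t)+\mathcal B_{p,f}+2r\varepsilon^2.\tag{12}$$

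Let $\kappa_i$ and $\hat\kappa_i$ be the canonical correlations of $\xi_t$ and $F_t$ given $(x_t,U_t)$, under $\Sigma$ and $\hat\Sigma$. Both vanish for $i>r$.

Under $\hat\Sigma$, the vector $x_t$ consists of the first $n$ canonical variates of $P_t$ given $U_t$. Lemma 5(b) and (c) therefore give $\hat\kappa_i\le\hat\sigma_{n+i}$. By Lemma 5(a), Lemma 2 and the triangle inequality in $\mathbb R^r$,

$$\mathcal I(\xi_t;F_t\mid x_t,U_t)^{1/2}=\Big(\sum_{i\le r}\iota(\kappa_i)\Big)^{1/2}\le\hat{\mathcal D}_n^{1/2}+\varepsilon\sqrt r.$$

Lemma 2 applied to $(P_t,F_t,U_t)$ similarly gives $\hat{\mathcal D}_n^{1/2}\le\mathcal D_n^{1/2}+\varepsilon\sqrt r$. Substituting in (12) proves (7).

For Theorem 3, take $\varepsilon=\varepsilon_N$ by Lemma 1. For $D\ge0$ and $0<\eta\le1$,

$$(\sqrt D+2\varepsilon\sqrt r)^2+2r\varepsilon^2\le(1+\eta)D+(6+4/\eta)r\varepsilon^2\le(1+\eta)D+10r\varepsilon^2/\eta.$$

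Apply this with $D=\mathcal D_n$ and with $D=\hat{\mathcal D}_n$. ∎

### B. Proof of Corollary 1

Assumption 2 is immediate. Since $A_K$ is stable, $x_t^\circ$ is a function of $z_t^-$. So $\Lambda=\mathrm{Cov}(e_t)$ and $\mathrm{Cov}(z_t\mid z_t^-)\succ0$.

The future $z_{t+j}^+$ depends on $z_t^-$ only through $x_{t+j}^\circ$, and $\mathbb E[x^\circ_{t+j}\mid z_t^-]=A_\circ^jx_t^\circ$. This gives the bound on $\rho_j$, which is summable.

Iterating the predictor form writes $y_t$ as $C_\circ A_K^jx_{t-j}^\circ+e_t$ plus a linear function of $z_{t-j:t-1}$. Since $u_t$ is independent of $(z_t^-,e_t)$ and $\log\det(I+X)\le\operatorname{tr}X$,

$$b_j\le\tfrac12\|\Lambda^{-1/2}C_\circ A_K^j\Sigma_x^{1/2}\|_F^2\le\tfrac12\mu^2\lambda^{2j}.$$

Thus Assumption 1 holds, and $\mathcal B_{p,p}\le\mu^2\lambda^{2p}/(1-\lambda^2)\le1/N$.

Finally, the conditional cross-covariance of $F_t$ and $P_t$ given $U_t$ factors through $x_t^\circ$. Its rank is at most $n_x$, so $\mathcal D_n=0$ for $n\ge n_x$. Apply (8) with $\eta=1$. ∎

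### C. Proof of Corollary 2

Take a stable predictor with state $\zeta_t\in\mathbb R^n$ and error covariance $\Lambda'$. Given $(\zeta_t,U_t)$, its next $f$ errors are an affine function of $F_t$ with a unit triangular linear part. The conditional entropy of $F_t$ given $(\zeta_t,U_t)$ is therefore at most $\frac f2\log\det(2\pi e\Lambda')$.

By Assumption 2 and the chain rule, the conditional entropy of $F_t$ given $(z_t^-,U_t)$ equals $fh$. Hence

$$\mathcal I(F_t;z_t^-\mid\zeta_t,U_t)\le\frac f2\log\frac{\det\Lambda'}{\det\Lambda}.$$

Let $\bar\sigma_i$ be the canonical correlations of $(P_t,\zeta_t)$ and $F_t$ given $U_t$. By Lemma 5, $\bar\sigma_i\ge\sigma_i$ and $\mathcal I(F_t;\zeta_t\mid U_t)\le\sum_{i\le n}\iota(\bar\sigma_i)$. Consequently

$$\mathcal I(F_t;z_t^-\mid\zeta_t,U_t)\ge\mathcal I(F_t;P_t,\zeta_t\mid U_t)-\mathcal I(F_t;\zeta_t\mid U_t)\ge\sum_{i>n}\iota(\bar\sigma_i)\ge\mathcal D_n.$$

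Take the infimum over predictors. ∎

## Appendix V. Lower Bounds

### A. Proof of Proposition 1

(a) Take independent AR(1) channels with coefficients $\sigma_i$. Then $b_j=0$ for $j\ge1$. The CVA state consists of the previous values of the first $n$ channels. The fitted model reproduces those channels and treats the others as white with the correct variance. Its risk is $\sum_{i>n}\iota(\sigma_i)=\mathcal D_n$.

(b) Take two independent channels with unit innovation variance, and let $\kappa\downarrow0$. The first is AR(1) with coefficient $\kappa f/2$. The second is

$$y_t^{(2)}=\kappa\sum_{j=1}^fy_{t-j}^{(2)}+e_t.$$

Then $\mathcal B_{f,f}=0$. The past and future blocks of the second channel have covariance $I+O(\kappa)$. Their cross-covariance is $\kappa H+O(\kappa^2)$, where $H_{ij}=1$ if $i+j\le f+1$ and $H_{ij}=0$ otherwise. Testing with the all-ones vector gives $\|H\|\ge(f+1)/2$.

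For small $\kappa$, the leading canonical variate therefore belongs to the second channel. The fitted model makes the first channel white and independent of the second, so

$$R(\hat M_1)\ge\iota(\kappa f/2)\ge\kappa^2f^2/8.$$

Predicting only the first channel gives

$$R_1^\star\le\tfrac12\log\mathrm{Var}(y_t^{(2)})=\kappa^2f/2+O(\kappa^3).$$

The ratio of these two bounds tends to $f/4$. ∎

### B. Proof of Theorem 4

*Step 1 (a wrong pole forces a large risk).* Let $M$ be any first-order model with $|A|\le\frac1{20}$. Put $a_t=y_t^{(1)}-Ay_{t-1}^{(1)}$. Under $M$, the variable $a_t$ depends only on the model noise at times $t-1$ and $t$. So $a_2,a_4,\dots$ are independent under $M$.

Under $\mathcal S_N$, the correlation of $a_t$ and $a_{t-2}$ is

$$\varrho=\frac{\frac12(\frac12-A)(1-\frac A2)}{1-A+A^2}\ge\frac15.$$

By data processing, the relative entropy between the true and model laws of $y_{1:2m}$ is at least

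$$\sum_{j=2}^m\mathcal I(a_{2j};a_2,a_4,\dots,a_{2j-2})\ge(m-1)\,\iota(\varrho).$$

Hence $R(M)\ge\iota(\varrho)/2\ge\varrho^2/4\ge\frac1{100}$. It remains to show that each of the five procedures gives $|A|\le\frac1{20}$ with probability bounded away from zero.

*Step 2 (a limit law).* Let $\bar P_t=(g_{t-1},\dots,g_{t-p},e_{t-1},\dots,e_{t-p})$. Denote its covariance by $S$ and its sample covariance by $\hat S$. All sample covariances of $(g,e)$ at fixed lags converge in probability. Define

$$G_N=N^{-1/2}\sum_{t=1}^NF_t\bar P_t^\top.$$

The rows of $G_N$ that belong to the first output are $O_{\mathbb P}(N^{-1/2})$. Up to $o_{\mathbb P}(1)$, the other entries are

$$N^{-1/2}\sum_te_tg_{t-j}\qquad\text{and}\qquad N^{-1/2}\sum_te_te_{t-j},\qquad1\le j\le p+f-1.$$

By the martingale central limit theorem, these converge jointly to a centered Gaussian vector. Its covariance is that of $(g_{t-j},e_{t-j})_j$, which is nonsingular.

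Let $\mathbf a$ and $\mathbf b$ be the unit vectors that select $e_t$ in $F_t$ and $g_{t-1}$ in $\bar P_t$. The lag-one sum $\sum_te_tg_{t-1}$ occurs in exactly one entry of $G_N$. So $\mathbf a\mathbf b^\top$ lies in the support of the limit law. By the portmanteau theorem, every open neighborhood $\mathcal O$ of $\mathbf a\mathbf b^\top$ satisfies

$$\liminf_N\ \mathbb P(G_N\in\mathcal O)>0.\tag{13}$$

In Steps 3 and 4, "close" means arbitrarily close when $\mathcal O$ is small, $G_N\in\mathcal O$, $N$ is large, and the sample covariances are near their limits. Vectors are taken up to sign.

*Step 3 (weightings with $W_1=I$).* The leading left singular vector $\hat U_1$ is the leading eigenvector of $G_NK_NG_N^\top$. Here

$$K_N=\hat S^{-1}\quad\text{(N4SID/MOESP)},\qquad K_N=\hat S^{-1}\operatorname{diag}(I_p,N^{-2}I_p)\hat S^{-1}\quad\text{(OKID)}.$$

In both cases $K_N$ converges to a matrix $K$ with $\mathbf b^\top K\mathbf b>0$. The matrix $(\mathbf b^\top K\mathbf b)\,\mathbf a\mathbf a^\top$ has a simple leading eigenvalue, so $\hat U_1$ is close to $\mathbf a$.

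For shift invariance, $\hat\Gamma$ is proportional to $\hat U_1$. The vector $\mathbf a$ is supported on the first block row, and $f\ge2$. Hence $A$ is close to zero.

For state regression, the state is proportional to $\hat U_1^\top G_N\hat S^{-1}\bar P_t$. Its coefficient vector is close to $S^{-1}\mathbf b$. Since $p\ge2$, the variable $\mathbf b^\top S^{-1}\bar P_t$ is a nonzero multiple of $g_{t-1}-\frac12g_{t-2}$, which is white. The lag-one regression coefficient $A$ is again close to zero.

*Step 4 (the CVA weighting with shift invariance).* Canonical variates do not depend on the scaling of the outputs. The only nonzero population canonical correlation is $\frac12$, with variate $g_{t-1}$. So the state is $l_N^\top\bar P_t$ with $l_N\to\mathbf b$ in probability.

Now $\hat\Gamma=\hat{\mathcal H}W_2\hat V_1=N^{-1/2}G_Nl_N$, and $G_Nl_N$ is close to $\mathbf a$. Thus $A$ is close to zero here too. Together with (13) and Step 1, this proves the theorem. ∎

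## Appendix VI. Technical Lemmas

**Lemma 5 (Gaussian information).** Let $\alpha,\beta,\gamma$ be jointly Gaussian vectors. Let $\kappa_i<1$ be the canonical correlations of $\alpha$ and $\beta$ given $\gamma$.

(a) $\mathcal I(\alpha;\beta\mid\gamma)=\sum_i\iota(\kappa_i)$.

(b) Replacing $\alpha$ by a $k$-dimensional linear function of $\alpha$ increases no $\kappa_i$, and leaves at most $k$ of them nonzero.

(c) After conditioning also on the first $n$ canonical variates of $\alpha$, the canonical correlations are $\kappa_{n+1},\kappa_{n+2},\dots$

These facts are classical. In canonical coordinates the conditional law splits into independent scalar pairs, which gives (a) and (c). Part (b) holds because an orthogonal projection does not increase singular values.

**Lemma 6 (Gibbs' variational inequality).** Let $\mu,\nu$ be probability measures, and let $g>0$ be a function with $\log g\in L^1(\nu)$. Then

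$$-\log\int g\,d\mu\le-\int\log g\,d\nu+\mathrm{KL}(\nu\|\mu).$$

**Lemma 7 ([20, Th. 1.5]).** Let $Z$ be an $m\times m$ matrix with centered, jointly Gaussian entries. Put $v=\max\{\|\mathbb EZZ^\top\|,\|\mathbb EZ^\top Z\|\}$. Then, for all $s\ge0$,

$$\mathbb P(\|Z\|\ge s)\le2m\,e^{-s^2/(2v)}.$$

Integrating this tail gives $(\mathbb E\|Z\|^\ell)^{1/\ell}\le c\sqrt{\ell v}$ for every $\ell\ge\max\{1,\log2m\}$.
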